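# Optimal convergence rates for proximal constraint aggregation with unknown regularity constants

Claude

*Autonomous unpublished manuscript*

## Abstract

We minimize a Lipschitz convex function over a compact convex set subject to many linear inequalities. Each iteration solves exactly one proximal subproblem with a single aggregate constraint. For a method of this kind, Davidson proved that the distance to the solution set is $O(1/k)$ under a linear error bound and a weak sharp minimum. Under the same assumptions we obtain linear convergence, with an exponent that is optimal up to an absolute factor. For an error bound of order $\alpha$ and objective growth of order $\beta$, a second method reaches a prescribed distance $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations if $\alpha\beta=1$, and in $O(\varepsilon^{1-\alpha\beta})$ otherwise. Both methods need bounds on the diameter, the Lipschitz constant and the matrix norm. Neither uses the regularity constants, their orders, the optimal value or a multiplier bound. We prove matching lower bounds, in large dimension, for deterministic methods that use matrix–vector products and proximal subproblems.

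**Key words:** constraint aggregation, acceleration, restarts, error bounds, oracle complexity.

## 1 Introduction

Consider the problem

$$\min_{x\in X} f(x) \tag{1}$$

subject to

$$Ax\le b. \tag{2}$$

Here $X\subset\mathbf R^n$ is convex and compact with diameter at most $d$, the function $f$ is convex and $L$-Lipschitz on $X$, and $A$ is an $m\times n$ matrix. We denote the feasible set by $\mathcal X\ne\emptyset$, the solution set by $\mathcal X^*$ and the optimal value by $f_*$. The Euclidean distance is $\rho$, and $r(x)=|[Ax-b]_+|$ is the residual.

The constraint aggregation principle of Ermoliev, Kryazhimskii and Ruszczyński [1] replaces (2), at each iteration, by one nonnegative combination of its rows. Davidson's regularized method RCAM [2] combines this with a proximal step:

$$x^{k+1}=\arg\min\{\tau_kf(x)+|x-x^k|^2/2:\ x\in X,\ \langle[Ax^k-b]_+,Ax-b\rangle\le0\}.$$

His analysis uses the regularity conditions

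$$r(x)\ge l_1\rho^\alpha(x,\mathcal X),\qquad x\in X, \tag{3}$$

$$f(x)-f_*\ge l_2\rho^\beta(x,\mathcal X^*),\qquad x\in\mathcal X, \tag{4}$$

with $\alpha,\beta\ge1$ and $l_1,l_2>0$. The main estimate [2, Theorem 3] is $\rho(x^k,\mathcal X^*)=O(1/k)$. It requires $\alpha=\beta=1$ and $\tau_k=s/(k+p)$, where $s,p$ depend on the constants of the problem. For RCAM this order is exact. Indeed, when $-x$ is minimized on $[0,1]$ subject to $x\le0$, every second step leads to $\min[\tau_k,1]$.

Faster rates have since been obtained for other methods, mostly by restarts, which go back to [3]. The closest result is that of Adcock, Colbrook and Neyra-Nesterenko [4]. For $\alpha=\beta=1$ their restarted primal–dual method converges linearly and can search for an unknown growth constant. It must be given a valid exact penalty, and the optimality of its rate is left open there. Wu and Grimmer [5] and Jiang, Tang and Zhang [6] remove logarithmic costs of adaptation in several regimes, for problems in which the objective value measures progress. The adaptive methods of [7, 8] allow functional constraints but have logarithmic overheads. The optimal rates of [9] assume sharpness of the primal–dual problem, whereas (3)–(4) concern only the primal one.

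For $\alpha>1$, Lagrange multipliers need not exist. One can then regard (1)–(2) as a bilevel problem with lower-level objective $r^2$. The accelerated penalty method of Chen, Shi, Jiang and Wang [10] reaches accuracy $\delta$ in the objective in $O(\delta^{-\alpha})$ steps, with parameters chosen using (3); see also [11]. If all the constants in (3)–(4) are known, such a method can be restarted in the usual way.

These constants are rarely available. Without them it is not even clear which of two infeasible points is the better one. We determine the best possible rates and attain them without this information. Put

$$\gamma=\alpha\beta,\qquad Q=\frac{|A|}{l_1}\Big(\frac L{l_2}\Big)^{\alpha},\qquad \Psi(\varepsilon)=\begin{cases}\log_2(d/\varepsilon),&\gamma=1,\\ \varepsilon^{1-\gamma},&\gamma>1.\end{cases}$$

With the normalization of sections 2 and 3, the results are as follows.

* Given only $\varepsilon$ and bounds for $d,L,|A|$, distance $\varepsilon$ from $\mathcal X^*$ is reached in $O(Q\Psi(\varepsilon))$ iterations, for all $\alpha,\beta$ (Theorem 1). The hidden factor depends only on $\alpha,\beta$.
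* In Davidson's case $\alpha=\beta=1$, the accuracy need not be given either. A single trajectory satisfies $\rho(x^k,\mathcal X^*)\le d\,(32Q)^5\,2^{-k/(3840Q)}$ for all $k$ (Theorem 2).
* In large dimension, the order $Q\Psi(\varepsilon)$ is necessary for deterministic methods that access $A$ by products and $X$ by proximal subproblems. This holds even if all constants are known, provided the scaled $l_1,l_2$ are at most $1/8$ and the scaled $\varepsilon$ is at most $1/48$ (Theorem 3).

Section 2 introduces the accelerated iteration. Sections 3 and 4 study it under regularity and for a system of inequalities. Section 5 proves the upper bounds and section 6 the lower bound.

## 2 Accelerated constraint aggregation method

Using the given bounds, we rescale $x$, $f$ and $(A,b)$ so that

$$d=L=1,\qquad |A|\le1. \tag{5}$$

This is assumed from now on. In particular, $r(x)\le\rho(x,\mathcal X)\le1$ on $X$. A starting point $x^0\in X$ is fixed.

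### 2.1 Definition of a block

Let $c\in X$, $\sigma\ge0$, and let $N$ be a positive integer. Set $\tau=\sigma/N$ and $z^0=c$. For $k=0,\dots,N-1$ compute

$$y^k=\frac1{k+1}\Big(z^k+\sum_{i=1}^kz^i\Big),$$

$$z^{k+1}=\arg\min\{\tau f(z)+|z-z^k|^2/2:\ z\in X,\ \langle[Ay^k-b]_+,Az-b\rangle\le0\}. \tag{6}$$

The result of this *block* is

$$\mathcal B(c,\sigma,N)=(z^1+\dots+z^N)/N.$$

An *iteration* is one solution of (6), which takes one product with $A$ and one with $A^T$. Our methods also evaluate $f$ and $r$ a bounded number of times per block.

Subproblem (6) is that of RCAM, except that the aggregation weights are computed at $y^k$. This is Nesterov-type extrapolation. Cuts at such points are used in [12, 13], and the residual estimate below is akin to predictive Blackwell approachability [14]. Our main contribution to the upper bounds is the way the blocks are controlled.

### 2.2 Convergence analysis

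**Lemma 1.** *Let $x=\mathcal B(c,\sigma,N)$. For every $u\in\mathcal X$,*

$$2\sigma(f(x)-f(u))+N^2r^2(x)\le|c-u|^2. \tag{7}$$

*If $\sigma=0$, then also $|x-u|\le|c-u|$.*

**Proof.** The point $u$ is admissible in (6), whose objective is 1-strongly convex. Hence

$$2\tau(f(z^{k+1})-f(u))+|z^{k+1}-z^k|^2+|z^{k+1}-u|^2\le|z^k-u|^2.$$

For $\tau=0$ this gives $|z^k-u|\le|c-u|$ for all $k$, and the second assertion follows. In general, summation and convexity give

$$2\sigma(f(x)-f(u))+\sum_{k=0}^{N-1}|z^{k+1}-z^k|^2\le|c-u|^2. \tag{8}$$

Put $S_k=\sum_{i=1}^k(Az^i-b)$. For fixed $k$ let

$$g=[S_k+Az^k-b]_+=(k+1)[Ay^k-b]_+,\qquad h=A(z^{k+1}-z^k).$$

Then $S_{k+1}=(S_k+Az^k-b)+h\le g+h$ componentwise. The aggregate constraint says that $\langle g,S_{k+1}-S_k\rangle\le0$, so

$$\langle g,h\rangle=\langle g,S_{k+1}\rangle-|g|^2\le\langle g,[S_k]_+\rangle-|g|^2.$$

Consequently,

$$|[S_{k+1}]_+|^2\le|g+h|^2\le2\langle g,[S_k]_+\rangle-|g|^2+|h|^2\le|[S_k]_+|^2+|z^{k+1}-z^k|^2.$$

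Since $S_0=0$ and $S_N=N(Ax-b)$, the sum in (8) is at least $N^2r^2(x)$. ∎

## 3 Regular case

**Definition.** *Problem (1)–(2) is $(\alpha,\beta)$-regular if (3) and (4) hold.*

Regularity is assumed in sections 3–5. The scaling (5) replaces $l_1,l_2$ by $l_1d^{\alpha-1}/|A|$ and $l_2d^{\beta-1}/L$, where $|A|$ stands for the given bound. Decreasing these constants if necessary, we take

$$l_1,l_2\in(0,1],\qquad Q=1/(l_1l_2^\alpha)\ge1.$$

Progress will be measured by

$$G(x)=f(x)-f_*+3\rho(x,\mathcal X).$$

This function is used only in the analysis.

**Lemma 2.** *For $x\in X$ we have $G(x)\ge2\rho(x,\mathcal X)$ and $G(x)\ge l_2(\rho(x,\mathcal X^*)/2)^\beta$.*

**Proof.** Let $u$ be the projection of $x$ onto $\mathcal X$. The Lipschitz condition and (4) give

$$G(x)\ge l_2\rho^\beta(u,\mathcal X^*)+2|x-u|.$$

This proves the first bound. For the second, one of $\rho(u,\mathcal X^*)$ and $|x-u|$ is at least $\rho(x,\mathcal X^*)/2$, and this last number is at most 1. ∎

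**Lemma 3.** *Let $R,\delta>0$, $\rho(c,\mathcal X^*)\le R$ and $x=\mathcal B(c,R^2/\delta,N)$. Then $f(x)\le f_*+\delta/2$. If $N\ge2R/(l_1\delta^\alpha)$, then moreover $\rho(x,\mathcal X)\le\delta$ and $G(x)\le4\delta$.*

**Proof.** Apply (7) with $u$ the solution nearest to $c$. The first bound is immediate. Put $t=\rho(x,\mathcal X)/\delta$. Since $f_*-f(x)\le t\delta$, the condition on $N$, together with (3) and (7), yields

$$4R^2t^{2\alpha}\le N^2r^2(x)\le R^2(1+2t).$$

This is impossible for $t\ge1$. Thus $\rho(x,\mathcal X)\le\delta$ and $G(x)\le\delta/2+3\delta$. ∎

## 4 System of inequalities

A block with $\sigma=0$ ignores the objective and works on the system (2) alone. We call $\bar x=\mathcal B(x,0,N)$ the *$N$-restoration* of $x$. Lemma 1, with $u$ the projection of $x$ onto $\mathcal X$, gives

$$|\bar x-x|\le2\rho(x,\mathcal X),\qquad Nr(\bar x)\le\rho(x,\mathcal X). \tag{9}$$

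The left-hand sides are computable, so restoration gives information about $\rho(x,\mathcal X)$ without using $l_1$ or $\alpha$.

It also lets us compare infeasible points. Define

$$V_N(x)=f(\bar x)+Nr(\bar x).$$

If $\alpha=1$ and $N\ge3/l_1$, then (3) and (9) imply

$$0\le G(\bar x)\le V_N(x)-f_*\le G(x). \tag{10}$$

## 5 Convergence rate estimates

### 5.1 Arbitrary orders of regularity

We first show how to halve a known bound $R$ on the distance to $\mathcal X^*$. The appropriate $\delta$ in Lemma 3 is unknown, and trying each dyadic value with a full-length block would cost a logarithmic factor. The following procedure avoids this by using restoration to decide whether to decrease $\delta$ or to lengthen the block.

**Procedure $\mathcal S(c,R,N)$.** Write $\delta_j=R2^{-j}$ and $p_j=\lceil N2^{-j}\rceil$. Start with $j=0$, $h=1$, and with $c$ as the recorded point. Repeat the following *trial*.

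1. Set $t=\max[h,p_j]$, $x=\mathcal B(c,R^2/\delta_j,t)$ and $\bar x=\mathcal B(x,0,p_j)$.
2. If $|\bar x-x|\le2\delta_j$ and $r(\bar x)\le R/N$, the trial *succeeds*: record $\bar x$ and increase $j$ by one. Otherwise it *fails*: set $h=2t$.

After $16N$ iterations, abandon any unfinished trial and return the last recorded point.

**Lemma 4.** *Let $C_0=2\cdot12^\alpha4^\gamma$ and $0<R\le1$. If $\rho(c,\mathcal X^*)\le R$ and $N\ge C_0QR^{1-\gamma}$, then*

$$\rho(\mathcal S(c,R,N),\mathcal X^*)\le R/2.$$

**Proof.** Put $t_j=2R/(l_1\delta_j^\alpha)$. Then $t_j\ge2$ and $t_{j+1}\ge2t_j$. If a trial with index $j$ has $t\ge t_j$, Lemma 3 gives $\rho(x,\mathcal X)\le\delta_j$. By (9), such a trial succeeds, because $\delta_j/p_j\le R/N$.

Let $K$ be the least index with $6\delta_K\le l_2(R/4)^\beta$. Then $K\ge1$, so $12\delta_K>l_2(R/4)^\beta$. Hence

$$t_K\le C_0QR^{1-\gamma}\le N.$$

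We count the work of all trials with $j\le K$, ignoring the iteration limit for the moment.

A failed trial has $t<t_j\le N$, and $t$ at least doubles from one failure to the next. So the values of $t$ in failed trials sum to less than $2N$.

Each index $j$ has exactly one successful trial. In it $h\le2t_j$, because $h$ is either 1 or twice the value of $t$ in an earlier failure. Therefore $t\le2t_j+N2^{-j}$. These values sum to at most $4t_K+2N\le6N$.

A trial takes $t+p_j\le2t$ iterations. Thus the success with index $K$ occurs within the limit $16N$, and the returned point $\bar x$ comes from a success with some index $j\ge K$.

The first bound of Lemma 3 holds for every block length. With the success test it gives

$$f(\bar x)\le f_*+\delta_j/2+2\delta_j\le f_*+3\delta_K,\qquad r(\bar x)\le R/t_K\le l_1\delta_K^\alpha.$$

By (3), $\rho(\bar x,\mathcal X)\le\delta_K$. Hence $G(\bar x)\le6\delta_K\le l_2(R/4)^\beta$, and Lemma 2 finishes the argument. ∎

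**Algorithm I.** Given $\varepsilon\in(0,1/2]$, set $J=\lceil\log_2(1/\varepsilon)\rceil$. For $T=J,2J,4J,\dots$ perform the following pass: set $c_0=x^0$, compute

$$c_{i+1}=\mathcal S(c_i,2^{-i},N_i),\qquad N_i=\Big\lceil\frac TJ+\frac T{(J-i)^2}\Big\rceil,\qquad i=0,\dots,J-1,$$

and report $c_J$. Let $x^k$ be the last point reported within $k$ iterations, or $x^0$ if there is none.

**Theorem 1.** *Let the problem satisfy (5) and be $(\alpha,\beta)$-regular with $l_1,l_2\le1$. There is a constant $C$, depending only on $\alpha,\beta$, such that Algorithm I satisfies*

$$\rho(x^k,\mathcal X^*)\le\varepsilon\qquad\text{for all }k\ge CQ\Psi(\varepsilon).$$

**Proof.** Define

$$T_*=\begin{cases}C_0QJ,&\gamma=1,\\ C_0Q\,2^{J(\gamma-1)}\max_{s\ge1}s^22^{-s(\gamma-1)},&\gamma>1.\end{cases}$$

If $T\ge T_*$, then $N_i\ge C_0Q2^{i(\gamma-1)}$ for every $i$. For $\gamma=1$ this follows from the first term of $N_i$. For $\gamma>1$ it follows from the second, with $s=J-i$. By Lemma 4 and induction, $\rho(c_i,\mathcal X^*)\le2^{-i}$. So every pass with $T\ge T_*$ reports a point within $\varepsilon$ of $\mathcal X^*$.

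A pass takes at most $16(T+2T+J)\le64T$ iterations. Also $T_*\ge J$; for $\gamma>1$, take $s=J$ in the maximum. Hence the first pass with $T\ge T_*$ has $T\le2T_*$ and ends within $256T_*$ iterations of the start. Finally, $J\le2\log_2(1/\varepsilon)$ and $2^J\le2/\varepsilon$. ∎

**Remark.** The theorem bounds the time after which all reported points are accurate. It does not give a stopping test when the constants are unknown.

### 5.2 Linear convergence without a prescribed accuracy

Now let $\alpha=\beta=1$, so that $Q=1/(l_1l_2)$. The next method decreases $\tau$ geometrically, as Goffin [15] did with subgradient steps, and guesses the block length $M$. The guess is tested by one long block. Guessing and checking is a familiar device, used for instance in [6]. Here restoration makes the check possible without a penalty parameter.

**Algorithm II.** Start with $M=1$, $N=2$ and the current approximation $\hat x=x^0$. Repeat the following *round*.

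1. Set $s=N/M$ and $\omega=M2^{-s}$. From $c_0=x^0$ compute $c_{i+1}=\mathcal B(c_i,M2^{-i},M)$ for $i=0,\dots,s-1$. Put $c=c_s$.
2. Compute $w=\mathcal B(c,N^2\omega,N)$. *Accept* the round if
$$r(c)\le\omega\quad\text{and}\quad V_N(w)\ge f(c)-\omega. \tag{11}$$
3. If the round is rejected, double $M$. If it is accepted, choose whichever of $c,\hat x$ has the smaller value of $V_N$, replace $\hat x$ by the $N$-restoration of that point, and double $N$.

A round takes at most $5N$ iterations. If $M=N$, then $\omega\ge1$, and (11) holds by (5). So $M\le N$ throughout, and $s$ is always an integer. Let $x^k$ be the value of $\hat x$ after $k$ iterations.

**Lemma 5.** *Let $\alpha=\beta=1$.*

*(a) A round with $M\ge32Q$ is accepted.*

*(b) In an accepted round with $N\ge32Q$, one has $G(c)\le N^2\omega$.*

**Proof.** (a) Put $R_i=l_2M2^{-i}/16$ and $\delta_i=l_2R_i/16$. Then

$$R_0\ge1,\qquad R_i^2/\delta_i=M2^{-i},\qquad 2R_i/(l_1\delta_i)=32Q\le M.$$

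If $\rho(c_i,\mathcal X^*)\le R_i$, Lemma 3 gives $G(c_{i+1})\le l_2R_i/4$, and Lemma 2 then gives $\rho(c_{i+1},\mathcal X^*)\le R_{i+1}$. By induction, $G(c)\le l_2R_{s-1}/4\le\omega$. Thus $r(c)\le\omega$ and $f(c)-\omega\le f_*$. Since $V_N(w)\ge f_*$ by (10), the test (11) is passed.

(b) Write $\sigma=N^2\omega$ and $\Delta=\sigma l_2^2/2$. Let $u^0$ be the projection of $c$ onto $\mathcal X$. By (3) and (11), $p=|c-u^0|\le\omega/l_1$. We claim that $g=f(u^0)-f_*$ is at most $\Delta$.

Suppose not. Let $u^*$ be the solution nearest to $u^0$, and set

$$u=u^0+(\Delta/g)(u^*-u^0)\in\mathcal X.$$

Convexity gives $f(u)\le f(c)+p-\Delta$. By (4), $|u-u^0|\le\Delta/l_2$, so

$$\frac{|c-u|^2}{2\sigma}\le\frac{p^2}\sigma+\frac\Delta2.$$

Furthermore,

$$3\rho(w,\mathcal X)\le\frac{3r(w)}{l_1}\le\frac{r^2(w)}{2\omega}+\frac{9\omega}{2l_1^2}.$$

We now use (10), and then (7) divided by $2\sigma$:

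$$V_N(w)\le f(w)+\frac{r^2(w)}{2\omega}+\frac{9\omega}{2l_1^2}\le f(c)+p+\frac{p^2}\sigma+\frac{9\omega}{2l_1^2}-\frac\Delta2.$$

Both $p$ and $p^2/\sigma$ are at most $\omega/l_1^2$, whereas $\Delta/2\ge256\omega/l_1^2$. So $V_N(w)<f(c)-\omega$, contrary to (11). This proves the claim, and therefore

$$G(c)\le g+4p\le\sigma/2+4Q\omega\le\sigma.\qquad ∎$$

**Theorem 2.** *Let the problem satisfy (5) and be $(1,1)$-regular with $l_1,l_2\le1$. Then Algorithm II satisfies*

$$\rho(x^k,\mathcal X^*)\le(32Q)^5\,2^{-k/(3840Q)},\qquad k=0,1,2,\dots \tag{12}$$

**Proof.** By Lemma 5(a), $M$ is doubled only when $M<32Q$. So $M<64Q$ always, and there are at most $\log_2(64Q)$ rejections.

Call a round *reliable* if it is accepted and $N\ge32Q$. The first reliable round has $N<64Q$. Accepted rounds have distinct dyadic values of $N$, so this round ends within

$$k_0=5\cdot64Q\,(\log_2(64Q)+2)=320Q\log_2(256Q)$$

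iterations of the start.

Fix $k\ge k_0$. Let $\bar s$ be the largest value of $N/M$ among the reliable rounds completed by time $k$. In a round attaining it, Lemma 5(b) gives

$$G(c)\le M^3\bar s^{\,2}2^{-\bar s}\le5(64Q)^32^{-\bar s/2}.$$

By (10), each reliable round replaces $\hat x$ by a point whose value of $G$ is at most $\min[G(c),G(\hat x)]$. So the same bound holds for $G(x^k)$. Lemma 2 and $1/l_2\le Q$ give

$$\rho(x^k,\mathcal X^*)\le10Q(64Q)^32^{-\bar s/2}. \tag{13}$$

It remains to bound $\bar s$ from below. Consider the rounds that follow the first reliable one and begin before time $k$. The ratio $N/M$ doubles after acceptance and halves after rejection. Hence each of these rounds has $N\le2\bar sM<128Q\bar s$.

The rejected ones have distinct dyadic values $M<32Q$, so they take at most $10\bar s\cdot64Q$ iterations in total. The accepted ones have distinct dyadic values of $N$, so they take at most $5\cdot256Q\bar s$. Therefore

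$$k\le k_0+1920Q\bar s.$$

Substitute this into (13) and use $2^{k_0/(3840Q)}=(256Q)^{1/12}\le2Q$. This gives (12) for $k\ge k_0$. For $k<k_0$ the right-hand side of (12) exceeds 1. ∎

## 6 Lower bounds

We consider deterministic methods that know $f$, $b$, $x^0$ and all the constants. In one *call*, a method submits $x,c,g\in\mathbf R^n$, $y\in\mathbf R^m$, $\tau\ge0$ and $h\in\mathbf R$. It receives $Ax$, $A^Ty$ and

$$\arg\min\{\tau f(z)+|z-c|^2/2:\ z\in X,\ \langle g,z\rangle\le h\}, \tag{14}$$

or is told that (14) is infeasible. It has no other access to $A$ or $X$, and its remaining computations are unrestricted. An iteration of RCAM, or of either algorithm above, takes a bounded number of calls.

**Theorem 3.** *Let $\alpha,\beta\ge1$, $l_1,l_2\in(0,1/8]$, $R\in(0,1/4]$ and $k\ge0$. Put*

$$\nu=\frac{QR^{1-\gamma}}{2^{\alpha+2}3^\gamma}.$$

*There are dimensions $n,m$ with the following property. For every deterministic method there is a problem with linear objective, satisfying (3)–(5), on which the point $\hat x$ returned after $k$ calls obeys*

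$$\rho(\hat x,\mathcal X^*)\ge\frac R3\,4^{-(k+1)/\nu}. \tag{15}$$

*In particular, for $\varepsilon\le1/48$, a guarantee of distance $\varepsilon$ in all dimensions requires at least $C'Q\Psi(\varepsilon)$ calls, where $C'>0$ depends only on $\alpha,\beta$.*

Chains with geometric solutions and adaptively chosen rotations are classical tools [16, 17, 18]. The additional difficulty here is that (3) must hold on all of $X$, although the chain is badly conditioned. We achieve this by restricting $X$ to monotone sequences and measuring slacks in a mixed norm.

**Proof.** *The problem.* Set $\eta=l_2(3R)^\beta\le3R/8$. Then

$$\nu=\frac R{4l_1(2\eta)^\alpha}\ge\frac1{3l_1}>2. \tag{16}$$

Put $q=1-1/\nu$, $a=R/\sqrt\nu$ and $\theta=\eta/a$. Since $q^2/(1-q^2)\ge\nu/8$, we can choose $D\ge k+2$ such that

$$\sum_{i=k+2}^Dq^{2i}\ge\nu q^{2k+2}/9. \tag{17}$$

On $\mathbf R^D$ define the norm

$$\|w\|=\min\{|w'|_1+\sqrt\nu\,|w''|:\ w'+w''=w\}.$$

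It satisfies $|w|\le\|w\|\le\min[|w|_1,\sqrt\nu|w|]$, and it does not increase when coordinates are replaced by zeros.

For $u\in\mathbf R^D$ let $s_i(u)=qu_{i-1}-u_i$, with $u_0=a$. The variable is $x=(u,w,v)\in\mathbf R^{2D+1}$. We take

$$X=\{(u,w,v):\ u\ge0,\ s(u)\ge0,\ \theta\|w\|\le v\le\eta\},\qquad f(x)=v,\qquad x^0=0,$$

and the constraints (2) are $\pm(w-s(u))/4\le0$. Thus $r(x)=|w-s(u)|/4$ and $|A|\le\sqrt{10}/4<1$.

Let $u_i^*=aq^i$, so that $|u^*|\le a\sqrt\nu=R$. On $X$ we have $0\le u\le u^*$, $|w|\le a$ and

$$|s(u)|_1\le\sum_i(u_{i-1}-u_i)\le a.$$

The diameter of $X$ is at most $\sqrt6R<1$, so (5) holds. The unique solution is $x^*=(u^*,0,0)$, and $f_*=0$.

*Condition (4).* We have $u^*-u=Hs(u)$, where $H$ is lower triangular with entries $H_{ij}=q^{i-j}$. The columns of $H$ have length at most $\sqrt\nu$, and $|H|\le\nu$. Hence $|Hs|\le\sqrt\nu\|s\|$ for every $s$. At a feasible point $w=s(u)$, so

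$$|x-x^*|\le(\sqrt\nu+1)\|w\|+v\le(2R/\eta+1)v\le3Rv/\eta.$$

Since $v\le\eta$, it follows that $l_2|x-x^*|^\beta\le\eta(v/\eta)^\beta\le v$.

*Condition (3).* Let $x\in X$, and write $s=s(u)$ and $r=r(x)$. The point $(u,s,\max[v,\theta\|s\|])$ is feasible, because $\theta\|s\|\le\theta a=\eta$. Its last coordinate exceeds $v$ by at most $\min[\eta,\theta\|s-w\|]$. Hence

$$\rho(x,\mathcal X)\le4r+\eta\min[1,4\nu r/R].$$

Since $8r\le4a\le1$ and $l_1\le1/8$, the first term is at most $\frac12(8r)^{1/\alpha}\le\frac12(r/l_1)^{1/\alpha}$. The second is at most $\eta(4\nu r/R)^{1/\alpha}$, which equals $\frac12(r/l_1)^{1/\alpha}$ by (16). This proves (3).

*Rotation.* Write $w-s(u)=Bx-qae_1$. Take $n=2D+3k+2$ and $m=2(D+k)$. Let $U$ and $W$ be matrices with orthonormal columns, of sizes $n\times(2D+1)$ and $(m/2)\times D$. Consider the problem with set $UX$, objective $f(U^Tx)$ and constraints

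$$\pm W(BU^Tx-qae_1)/4\le0.$$

It also satisfies (3)–(5), and its solution is $Ux^*$. The coordinates $u_i,w_i$, the corresponding two columns of $U$, and the $i$th column of $W$ are said to have *level $i$*.

First fix the columns of level 1 and the column belonging to $v$. This determines the objective and $b$.

When call $j$ is submitted, the columns of levels at most $j$ have been fixed. Split the submitted $y$ into halves $y',y''$. Require all columns of levels above $j$ to be orthogonal to $x,c,g$ in the case of $U$, and to $y'-y''$ in the case of $W$. Then fix level $j+1$ subject to all requirements made so far.

Row $i$ of $B$ involves only $u_{i-1},u_i,w_i$. Therefore $Ax$ and $A^Ty$ are determined by the columns already fixed.

The same is true of the answer to (14). Indeed, replacing all coordinates of levels above $j$ by zeros maps $X$ into itself. It preserves the objective $f$ and the value $\langle g,z\rangle$, and it does not increase $|z-c|$. So feasibility of (14) is decided among the truncated points, and its unique minimizer is one of them.

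After $k$ calls, require also that the columns of $U$ of levels above $k+1$ be orthogonal to $\hat x$, and complete both matrices. The dimensions leave room for all these choices. By (17),

$$|\hat x-Ux^*|^2\ge a^2\sum_{i=k+2}^Dq^{2i}\ge R^2q^{2k+2}/9.$$

Since $q\ge4^{-1/\nu}$ for $\nu\ge2$, we obtain (15).

*Number of calls.* Suppose that $k$ calls guarantee distance $\varepsilon\le1/48$. If $\gamma=1$, take $R=1/4$. Then $\nu=Q/24$, and (15) gives

$$k+1\ge\frac Q{48}\log_2\frac1{12\varepsilon}\ge\frac Q{144}\log_2\frac1\varepsilon.$$

If $\gamma>1$, take $R=12\varepsilon$. Then (15) gives

$$k+1\ge\nu=\frac{Q(12\varepsilon)^{1-\gamma}}{2^{\alpha+2}3^\gamma}.$$

In both cases $k+1\ge\nu>2$, so $k\ge(k+1)/2$. ∎

## 7 Conclusions

Under the assumptions of [2, Theorem 3], and with the same kind of subproblem, the rate $O(1/k)$ can be replaced by a linear rate without knowledge of $l_1$ or $l_2$. In the model and parameter range of section 6, the complexity of $(\alpha,\beta)$-regular problems is of exact order $Q\Psi(\varepsilon)$. When $\varepsilon$ is prescribed, not knowing $\alpha,\beta,l_1,l_2$ costs only a factor depending on $\alpha,\beta$.

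We have not optimized the numerical constants or tested the methods computationally. It remains open whether, for $\alpha\beta>1$, the same order can be attained when neither the regularity data nor the accuracy is given. The lower bound does not cover randomized methods or methods that use an explicit description of $X$.
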